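# Score Matching of Any Order Can Miss the Maximum Likelihood of Diffusion ODEs: An Unconditional Separation for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based diffusion ODEs are trained by score matching in place of maximum likelihood, and high-order score matching has been proposed to close the gap between the two. The resulting guarantees are useful only if the network can match the scores. In this work, we prove that this can be impossible even when the same network class fits the data exactly. We construct a distribution on $\mathbb R^d$ that is exactly the law of a diffusion ODE with one hidden layer, $O(d)$ weights and bounded norms. Every score network with depth and spectral-norm product at most $d^c$ and width at most $\exp(d^c)$ has score matching loss $\Omega(d)$ on it, where $c>0$ is an absolute constant. None of these networks improves on a linear denoiser by more than an arbitrarily small fixed fraction. Above a constant noise level, the objectives of every fixed order cannot tell the data from a decoy with much higher entropy. For stable ODEs, we further show that every near-minimizer of the score matching loss has KL divergence $\Omega(d)$, in a class where maximum likelihood attains zero. No complexity assumption is used. The main tool is a theorem that moment matching fools deep networks, at a degree polynomial in the depth, the norm product and the logarithm of the width.

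## 1. Introduction

Score-based generative models learn the score functions of gradually noised data (Song et al., 2021b). The learned network defines an ordinary differential equation ("ScoreODE") whose likelihood can be evaluated exactly. Maximizing this likelihood directly requires an ODE solve at every training step, so in practice one minimizes a score matching objective.

Lu et al. (2022) asked whether the cheap procedure can replace the expensive one. They identified a gap between the first-order objective and the KL divergence of the ScoreODE. They then bounded the divergence by the score errors of the first three orders, and designed denoising objectives for these errors.

This approach asks more of the network than maximum likelihood does. Maximum likelihood needs *some* flow from the prior to the data, whereas score matching needs the flow that passes through the noised marginals. The two agree for unlimited networks. The remaining question is whether a distribution that a small ScoreODE fits can also be fitted by score matching, perhaps with a much larger network.

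Existing negative evidence for diffusion models is of two kinds. For general efficient models it rests on unproved hardness conjectures (Montanari & Vu, 2025). Unconditional lower bounds are available for two-layer score networks (Dogariu & Bruna, 2026).

In this paper, we give a negative answer that is unconditional and holds for deep norm-bounded networks. Our data distribution is the image of a Gaussian under one coupling layer, whose bi-Lipschitz constant does not depend on $d$. A ScoreODE with one hidden layer represents it exactly. Nevertheless, score networks of polynomial depth and stretched-exponential width are essentially no better than linear maps (Theorem 3.2). High-order objectives do not see the missing structure (Theorem 3.4). For stable ODEs, the failure extends from the training objective to the actual likelihood (Theorem 3.5).

The proofs rely on a result of independent interest. Distributions that match polynomially many Gaussian moments fool deep norm-bounded networks, with exponentially small error (Theorem 4.1). The required degree grows polynomially with the depth, while composing polynomial approximations layer by layer makes it grow exponentially.

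## 2. Score-Based Generative Models

### 2.1. ScoreODEs and Score Matching

Let $q_0$ be the data distribution on $\mathbb R^d$. The forward process is
$$\mathrm dx_t=a(t)x_t\,\mathrm dt+g(t)\,\mathrm d\mathsf W_t,\qquad 0\le t\le T,$$
where $a$ and $g>0$ are continuous and do not depend on $d$. Its marginal $q_t$ is the law of $\alpha_tx_0+\sigma_t\xi$ with $\xi\sim\mathcal N(0,I)$. We call $\tau(t)=\sigma_t^2/\alpha_t^2=\int_0^t g^2/\alpha^2$ the *noise level*.

A score model $s_\theta$ defines the ScoreODE
$$\frac{\mathrm dx_t}{\mathrm dt}=v_\theta(x_t,t):=a(t)x_t-\tfrac12g(t)^2s_\theta(x_t,t),\qquad x_T\sim p_T=\mathcal N(0,\sigma_T^2I),$$
whose law at time $0$ is $p_0^{\rm ODE}$. Maximum likelihood minimizes $D_{\rm KL}(q_0\|p_0^{\rm ODE})$. Score matching minimizes
$$\mathcal J_{\rm SM}(\theta)=\frac12\int_0^Tg(t)^2\,\mathbb E_{q_t}\|s_\theta(x,t)-\nabla\log q_t(x)\|^2\,\mathrm dt .$$

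The negative evidence lower bound exceeds the entropy of the data by $D_{\rm KL}(q_T\|p_T)+\mathcal J_{\rm SM}$ (Song et al., 2021a). For the ODE, Lu et al. (2022) proved
$$D_{\rm KL}(q_0\|p_0^{\rm ODE})\le D_{\rm KL}(q_T\|p_T)+\sqrt{\mathcal J_{\rm SM}}\sqrt{\mathcal J_{\rm Fisher}} .$$
They control the weighted Fisher divergence $\mathcal J_{\rm Fisher}$ by uniform bounds $\delta_1,\delta_2,\delta_3$ on the score errors of the first three orders.

### 2.2. Norm-Bounded Score Networks

An activation $\varphi:\mathbb R\to\mathbb R$ is *$L$-analytic* if $|\varphi(0)|\le L$ and $\sup|\varphi^{(j)}|\le j!L^j$ for all $j\ge1$. Swish, GELU, softplus, tanh and cosine are $L$-analytic for an absolute constant $L$.

**Definition 2.1.** An *$L$-bounded network* maps $X_0=x$ to $X_D$ by
$$X_\ell=U_\ell X_{\ell-1}+V_\ell\,\varphi_\ell(W_\ell X_{\ell-1}+b_\ell)+b'_\ell,\qquad 1\le \ell\le D\le L .$$
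The activations are $L$-analytic and act coordinatewise. All widths, and the absolute values of all bias entries, are at most $e^L$. The spectral norms satisfy $\|V_\ell\|,\|W_\ell\|\le L$ and
$$\prod_{\ell\le D}\kappa_\ell\le L,\qquad \kappa_\ell:=\max\{1,\ \|U_\ell\|+\operatorname{Lip}(\varphi_\ell)\|V_\ell\|\|W_\ell\|\}.$$
A score model is $L$-bounded if $s_\theta(\cdot,t)$ is such a network for each $t$.

This covers fully connected, convolutional and residual networks. The weights and the architecture may depend on $t$ in any measurable way, and may be chosen with full knowledge of $q_0$.

**Definition 2.2.** A *local statistic* of an $L$-bounded network $s$ is a polynomial $P$ in the coordinates of $x$ and the partial derivatives of $s$ at $x$ of orders $0,\dots,L$. Its degree is at most $L$, and the absolute values of its coefficients sum to at most $e^L$.

## 3. Gap between Score Matching and Maximum Likelihood of ScoreODEs

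Throughout this section, we fix $\varepsilon\in(0,\frac12]$ and an integer $K\ge e^{12/\varepsilon}$. The constant $c>0$ is absolute. All statements hold for sufficiently large $d$, with the other parameters and the forward process fixed.

### 3.1. A Data Distribution with One Hidden Layer

Write $d=n+m$ with $n\le\varepsilon d/6$, and split $x=(x^{(1)},x^{(2)})\in\mathbb R^n\times\mathbb R^m$. Let $A\in\{0,1\}^{m\times n}$ be the expander matrix of Lemma D.1. It has at most eight ones in each row, and $\|A\|=O(\varepsilon^{-1/2})$. For a constant frequency $\gamma\ge\gamma_0(\varepsilon)$, let $q_0$ be the law of
$$x_0=\big(z,\ w+K\cos(\gamma Az)\big),\qquad (z,w)\sim\mathcal N(0,I_d).\tag{1}$$

This map preserves volume. Both it and its inverse have Lipschitz constant at most $1+K\gamma\|A\|$. In particular, $q_0$ has a smooth positive density in closed form, and satisfies a log-Sobolev inequality with a dimension-free constant.

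**Proposition 3.1.** *There is a score model with $p_0^{\rm ODE}=q_0$ that has one hidden layer of $m$ cosine units, $O(d)$ nonzero weights, and spectral norms bounded independently of $d$.*

*Proof.* Let $r(t)=\sigma_T^{t/T}$ and $x_t=r(t)\big(z,\ w+(1-t/T)K\cos(\gamma Az)\big)$. Then $x_0\sim q_0$ and $x_T\sim p_T$. The path solves $\dot x=v(x,t)$ with
$$v(x,t)=\frac{r'(t)}{r(t)}x-\Big(0,\ \frac{Kr(t)}T\cos\big(\gamma Ax^{(1)}/r(t)\big)\Big).$$
Take $s_\theta=2(ax-v)/g^2$. ∎

Thus the minimum of $D_{\rm KL}(q_0\|p_0^{\rm ODE})$ over $d^c$-bounded models is zero.

### 3.2. Lower Bounding the Score Matching Objective

**Theorem 3.2** (Proof in Appendix E.1). *Suppose that $\tau(T)\ge K^2$.*

*(i) Every score model that is $d^c$-bounded at the times with $1\le\tau(t)\le K^2$ satisfies*
$$\mathcal J_{\rm SM}(\theta)\ \ge\ (1-\varepsilon)\,d\log K .$$

*(ii) The linear model $s(x,t)=-x/(\alpha_t^2(1+K^2)+\sigma_t^2)$ satisfies*
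$$\mathcal J_{\rm SM}\le\tfrac d2\log(1+K^2)\qquad\text{and}\qquad D_{\rm KL}(q_0\|p_0^{\rm ODE})\ge(1-\varepsilon)\,d\log K .$$

The linear model therefore minimizes $\mathcal J_{\rm SM}$ over the whole class up to a factor $1+O(\varepsilon)$. The loss per dimension can be made arbitrarily large by increasing $K$.

The lower bound uses only noise levels of constant order. It is thus unrelated to singular scores near $t=0$, and it remains $\Omega(d)$ under any positive continuous time weighting. It also forces $\delta_1=\Omega(\sqrt d)$ in the guarantee of Lu et al., whichever high-order terms are used in training.

Nonsmooth activations such as ReLU are covered at a smaller width.

**Corollary 3.3** (Proof in Appendix E.2). *Let $L=d^{c/4}$. Part (i) also holds for networks as in Definition 2.1 with widths at most $Ld$, when the bounds on the derivatives of $\varphi_\ell$ are replaced by $\operatorname{Lip}(\varphi_\ell)\le1$.*

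### 3.3. High-Order Objectives and a Decoy Distribution

Theorem 3.2 follows from an indistinguishability statement. Let $t_*$ be the time with $\tau(t_*)=1$, and let $H$ denote differential entropy.

**Theorem 3.4** (Proof in Appendix D). *There is a distribution $q'_{t_*}$ with*
$$H(q'_{t_*})-H(q_{t_*})\ \ge\ (1-\varepsilon)\,d\log K+d$$
*whose evolution $q'_t$ under the forward process has the following property. For every $t\in[t_*,T]$ and every local statistic $P$ of a $d^c$-bounded network,*
$$\big|\mathbb E_{q_t}P-\mathbb E_{q'_t}P\big|\le\exp(-d^c).$$

A denoising objective of fixed order is the expectation of a polynomial in $\xi$ and the derivatives of $s_\theta$ at $x_t$. This includes the second-order and third-order objectives of Lu et al., and their trace-estimator versions after averaging over the probe. Gaussian integration by parts removes $\xi$. The objective then equals $\mathbb E_{q_t}P$ for a local statistic $P$ that does not depend on the data distribution. For $t\ge t_*$, all these objectives are therefore essentially unchanged when $q_t$ is replaced by the decoy $q_t'$.

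### 3.4. Likelihood of the Trained ScoreODE

A large $\mathcal J_{\rm SM}$ does not by itself imply a poor ODE likelihood, as Proposition 3.1 shows. We now show that minimizing $\mathcal J_{\rm SM}$ selects a poor ODE.

Take the variance preserving process $a=-1$, $g^2=2$, so that $v_\theta=-x-s_\theta$. Let $\mathcal C_\Lambda$ be the class of $d^c$-bounded models that are *stable*, meaning that for all $t$,
$$\operatorname{Lip}v_\theta(\cdot,t)\le\Lambda,\qquad\|v_\theta(0,t)\|\le\Lambda\sqrt d,\qquad\int_0^T\operatorname{Lip}v_\theta(\cdot,t')\,\mathrm dt'\le\Lambda .$$

**Theorem 3.5** (Proof in Appendix E.3). *Let $\Lambda\ge\Lambda_0(\varepsilon,K)$ be a constant, and take $T=2\Lambda$ and $\gamma=\Lambda^2$. Then $\mathcal C_\Lambda$ contains a model with $p_0^{\rm ODE}=q_0$. However, every model in $\mathcal C_\Lambda$ with*
$$\mathcal J_{\rm SM}(\theta)\le\inf_{\mathcal C_\Lambda}\mathcal J_{\rm SM}+e^{-3\Lambda}d$$
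*has Wasserstein distance $\mathcal W_2(q_0,p_0^{\rm ODE})\ge3\sqrt d$ and $D_{\rm KL}(q_0\|p_0^{\rm ODE})\ge e^{-2\Lambda}d$.*

In this class, the two goals conflict. Any training method that reaches KL divergence $o(d)$ must give up $\Omega(d)$ in the first-order objective.

## 4. Moment Matching Fools Deep Networks

We say that a distribution $\mu$ *matches $k$ moments* if every polynomial of degree at most $k$ has the same expectation under $\mu$ and under $\mathcal N(0,I)$. Standard Gaussians that are $k$-wise independent are an example.

**Theorem 4.1** (Proof in Appendix C). *There is an absolute constant $C$ such that the following holds for $L\ge C$. If $\mu$ matches $L^C$ moments, then every local statistic $P$ of every $L$-bounded network satisfies*
$$\big|\mathbb E_\mu P-\mathbb E_{\mathcal N(0,I)}P\big|\le e^{-L}.$$

The proof never composes approximations across layers. The norm bounds imply width-free Frobenius bounds on all derivatives of every neuron. Under the Gaussian, every neuron is therefore close to its own Hermite truncation, at a degree common to all layers. The truncations nearly satisfy the defining equation of each gate. We show that each of these one-gate equations still holds under $\mu$, except with exponentially small probability. By induction, the truncations then track the network under $\mu$ as well.

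To apply this to (1), note that the cosine depends on $z$ only through the phases $\gamma z\bmod2\pi$. Unit noise on $z$ hides all but a small fraction of them. By expansion, most entries of $\gamma Az\bmod 2\pi$ are then $\Omega(d)$-wise independent. The decoy makes them fully independent.

## 5. Related Work

Ghio et al. (2024) used statistical physics to predict that diffusion sampling can fail on distributions that are easy to sample. Montanari & Vu (2025) made this rigorous under conjectured information–computation gaps, and list linear codes among possible examples. They also show that near-optimal Lipschitz drifts sample incorrectly. Theorem 3.5 is an unconditional counterpart for ODE likelihood, and shares their idea of comparing with a null distribution.

The closest unconditional result that we know is by Dogariu & Bruna (2026). They construct measures for which two-layer score networks need width $d^{\Omega(\log^2(1/\delta))}$ to reach accuracy $\delta$. Theorem 3.2 allows polynomial depth and width $\exp(d^c)$, under norm bounds, and gives an error linear in $d$. A separation between learning a distribution and learning its score in terms of sample size appears in arXiv:2612.27425. Our lower bounds hold with infinite data.

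Earlier polynomial approximations of deep networks have degree exponential in the depth (Daniely et al., 2023; Chandrasekaran et al., 2025). Bounded independence is known to fool polynomial threshold functions of Gaussians (Kane, 2010; arXiv:2612.47788). Our proof of Theorem 4.1 borrows two ideas. Multiplying a usually correct polynomial by an approximate indicator of where it is correct is due to Braverman (2010). Building a smooth indicator from all the derivatives of a polynomial follows Kelley & Meka (2021).

The distribution (1) is an additive coupling flow (Dinh et al., 2014). It combines expander-based local functions (Goldreich, 2000) with Gaussian hiding of phases, as in continuous LWE (Bruna et al., 2021). Lemma D.2 is the standard expansion-correction argument (see Benabbas et al., 2012). The decoy is an instance of pseudoentropy (Håstad et al., 1999).

## 6. Conclusion

We have shown that score matching can lose $\Omega(d)$ nats against maximum likelihood within one class of ScoreODEs, and that high-order objectives do not remove the obstruction. A well-conditioned flow with one hidden layer can have noised scores beyond the reach of very large deep networks.

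The results are asymptotic, and our constant $c$ is very small. They concern isotropic noise, and a model that generates $z$ first fits (1) easily. Attention and normalization layers are not covered. Some restriction on the networks is to be expected, since unrestricted size lower bounds meet barriers from circuit complexity (Vardi et al., 2021).

## Appendix A. Standard facts

In Appendices A–C, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_p$ refer to the standard Gaussian unless a subscript says otherwise. We write $\|\nabla^jf\|_F$ for the Frobenius norm of the tensor of $j$-th derivatives. The parameters $B$ and $L$ exceed a sufficiently large absolute constant, and are rounded to integers where needed.

**(F1) Hermite expansion.** Let $f$ be smooth with derivatives of polynomial growth, and let $f=\sum_lf_l$ be its orthogonal decomposition by Hermite degree. Then
$$\mathbb E\|\nabla^jf\|_F^2=\sum_ll(l-1)\cdots(l-j+1)\|f_l\|_2^2 .$$

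**(F2) Hypercontractivity** (O'Donnell, 2014). A polynomial $f$ of degree at most $l$ satisfies $\|f\|_p\le(p-1)^{l/2}\|f\|_2$ for $p\ge2$.

**(F3) Concentration.** A $B$-Lipschitz function $f$ with mean zero satisfies $\|f\|_2\le B$ and $\mathbb P(|f|>r)\le2e^{-r^2/(2B^2)}$.

**(F4) Polynomial approximation** (Trefethen, 2013). Suppose that a function is holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then on $[-1,1]$ it is within $2M\varrho^{-D}/(\varrho-1)$ of a polynomial of degree $D$. Also, a polynomial of degree $D$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|x|)^D$ for $|x|\ge1$.

**(F5) Fisher information.** Let $\rho_\tau=\rho*\mathcal N(0,\tau I)$, where $\rho$ has a finite second moment, and let $\mathcal I(\rho_\tau)=\mathbb E_{\rho_\tau}\|\nabla\log\rho_\tau\|^2$. For smooth Lipschitz $s$, integration by parts gives (Hyvärinen, 2005)
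$$\mathbb E_{\rho_\tau}\|s-\nabla\log\rho_\tau\|^2=\mathcal I(\rho_\tau)+\ell(s;\rho_\tau),\qquad\ell(s;\rho):=\mathbb E_\rho\big[\|s\|^2+2\nabla\!\cdot s\big].$$
De Bruijn's identity states that $\partial_\tau H(\rho_\tau)=\frac12\mathcal I(\rho_\tau)$. For Gaussian $\pi$, its relative form is $\partial_\tau D_{\rm KL}(\rho_\tau\|\pi_\tau)=-\frac12\mathbb E_{\rho_\tau}\|\nabla\log(\rho_\tau/\pi_\tau)\|^2$.

**(F6) Transportation inequality** (Talagrand, 1996). If $p$ is the image of $\mathcal N(0,I)$ under an $M$-Lipschitz bijection, then $\mathcal W_2^2(q,p)\le2M^2D_{\rm KL}(q\|p)$ for every $q$.

## Appendix B. Derivative bounds for deep networks

For a smooth map $X$ between Euclidean spaces, define
$$X^{[j]}=\sup_x\sup_{\|v\|=1}\|\nabla^j(v\cdot X)(x)\|_F,\qquad \mathcal M_X(\rho)=\sum_{j\ge1}X^{[j]}\frac{\rho^j}{j!}.$$
The series $\mathcal M_X$ is subadditive in $X$. It equals $\|U\|\rho$ for an affine map with matrix $U$.

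**Lemma B.1.** *We have $\mathcal M_{X\circ Y}\le\mathcal M_X\circ\mathcal M_Y$. A map $\varphi$ acting coordinatewise satisfies $\varphi^{[j]}\le\sup|\varphi^{(j)}|$ in every dimension.*

*Proof.* Let $f=v\cdot X$ with $\|v\|=1$. At a fixed point, let $T_i$ be the linear map $u\mapsto\nabla^i(u\cdot Y)$, which has operator norm at most $Y^{[i]}$. By Faà di Bruno's formula, $\nabla^j(f\circ Y)$ is a sum over partitions $\pi$ of $\{1,\dots,j\}$. Up to a permutation of indices, the term for $\pi$ is $(\bigotimes_{b\in\pi}T_{|b|})\nabla^{|\pi|}f$. Operator norms multiply under tensor products of Hilbert spaces, so
$$(X\circ Y)^{[j]}\le\sum_\pi X^{[|\pi|]}\prod_{b\in\pi}Y^{[|b|]}.$$
The right side is the coefficient of $\rho^j/j!$ in $\mathcal M_X\circ\mathcal M_Y$.

For the second claim, $\nabla^j(v\cdot\varphi)$ is a diagonal tensor with entries $v_i\varphi^{(j)}(x_i)$. ∎

Call a scalar function $f$ *$B$-regular* if $\|\nabla^jf\|_F\le j!B^j$ everywhere for all $j\ge1$. This holds whenever $\mathcal M_f(1/B)\le1$.

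**Definition B.2.** A *$B$-tame circuit* has at most $e^B$ inputs and at most $e^B$ gates $(h_i,\varphi_i)$, arranged in at most $B$ layers. Each $\varphi_i$ is $B$-analytic. Each $h_i$ is a $B$-regular function of the inputs. It is a linear combination of $1$, the inputs, and the values $\varphi_j(h_j)$ of earlier layers, with coefficients at most $e^B$ in absolute value. A function is *$B$-tame* if it is one of the $h_i$ in such a circuit.

**Lemma B.3.** *Every preactivation and every output coordinate $h$ of an $L$-bounded network satisfies $\mathcal M_h(L^{-8})\le1$ and is $L^8$-tame.*

*Proof.* Let $r_\ell=\mathcal M_{X_\ell}(L^{-8})$, so $r_0=L^{-8}$. For $Lu\le\frac12$, we have $\mathcal M_{\varphi_\ell}(u)\le\operatorname{Lip}(\varphi_\ell)u+2L^2u^2$. If $r_{\ell-1}\le eL^{-7}$, Lemma B.1 therefore gives
$$r_\ell\le\kappa_\ell r_{\ell-1}+2L^5r_{\ell-1}^2\le\kappa_\ell(1+1/L)\,r_{\ell-1}.$$
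By induction, $r_\ell\le eL^{-7}$ for all $\ell\le D$. Hence $\mathcal M_h(L^{-8})\le eL^{-6}\le1$.

Now expand the skip connections. The resulting coefficients are entries of products such as $W_\ell U_{\ell-1}\cdots U_{i+1}V_i$, so they are at most $L^3$. The constant terms and the number of gates are $e^{O(L)}$, and there are at most $L+1$ layers. ∎

## Appendix C. Proof of Theorem 4.1

Given $B$, put $R=B^3$ and $N=R^9$. Let $\Pi$ be the Gaussian orthogonal projection onto polynomials of degree at most $N$. We first treat a single gate.

**Lemma C.1.** *Let $f$ be $B$-regular and $\varphi$ be $B$-analytic. Put $F=\Pi f$ and $G=\Pi(\varphi\circ f)$. If $\mu$ matches $R^{251}$ moments, then*
$$\mu\big(|\varphi(F)-G|>e^{-R}\big)\le e^{-R}.$$

*Proof.* Replace $f$ by $f-\mathbb Ef$ and $\varphi$ by $\varphi(\cdot+\mathbb Ef)-\varphi(\mathbb Ef)$. This leaves $\varphi(F)-G$ unchanged, so we may assume $\mathbb Ef=0$ and $\varphi(0)=0$. Put $u=\varphi\circ f$, so that $|u|\le B|f|$. Lemma B.1 gives $\mathcal M_u(1/(4B^2))\le1$. Thus the $j$-th derivatives of both $f$ and $u$ have Frobenius norm at most $(jR)^j$.

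*Step 1: truncation error.* Let $\lambda=N^2$, and define the pointwise seminorm
$$[v]^2=\sum_{j=0}^N\lambda^{-2j}\|\nabla^jv\|_F^2 .$$
For $j\le R$, (F1) gives
$$\mathbb E\|\nabla^j(f-F)\|_F^2\le\sum_{l>N}l^R\|f_l\|_2^2\le N^{-R}4^R\,\mathbb E\|\nabla^{2R}f\|_F^2\le(64/R)^R .$$
For $R<j\le N$, it gives
$$\lambda^{-2j}\,\mathbb E\|\nabla^j(f-F)\|_F^2\le\lambda^{-2j}\,\mathbb E\|\nabla^jf\|_F^2\le(R/N)^{2j}.$$
The same bounds hold for $u-G$. Therefore
$$\mathbb E\big([f-F]^2\big)\le e^{-10R},\qquad\mathbb E\big([u-G]^2\big)\le e^{-10R}.\tag{2}$$

*Step 2: a smooth cutoff.* Put $\Psi=R^{-4}([F]^2+[G]^2)$. Pointwise, $[f]^2\le f^2+1$ and $[u]^2\le B^2f^2+1$. Hence $\Psi\le1$ whenever $|f|\le R$, $[f-F]\le1$ and $[u-G]\le1$. By (F3) and (2),
$$\mathbb P(\Psi>1)\le3e^{-10R}.\tag{3}$$

The derivatives of $F$ of order above $N$ vanish. Leibniz's rule and Cauchy–Schwarz thus give
$$\|\nabla^i([F]^2)\|_F\le\sum_{b=0}^i\binom ib\sum_{j=0}^N\lambda^{-2j}\|\nabla^{j+b}F\|_F\|\nabla^{j+i-b}F\|_F\le(2\lambda)^i[F]^2 .$$
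The same holds for $G$, so $\|\nabla^i\Psi\|_F\le(2\lambda)^i\Psi$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[4,\infty)$, and satisfies $|\chi^{(i)}|\le(C_0i^2)^i$ for $i\ge1$. The usual cutoff built from $e^{-1/x}$ has these properties. Let $Z=\chi(\Psi)$. Its derivatives vanish where $\Psi>4$. Faà di Bruno's formula has at most $j^j$ terms, so for an absolute constant $C_1$,
$$\|\nabla^jZ\|_F\le(C_1j^3\lambda)^j\quad\text{everywhere}.\tag{4}$$

*Step 3: two test polynomials.* The function $\varphi$ extends holomorphically to $|\operatorname{Im}x|\le1/(2B)$, where $|\varphi(x)|\le B|\operatorname{Re}x|+1$. Apply (F4) on $[-R^3,R^3]$ with $\varrho=1+1/(2BR^3)$. This gives a polynomial $p$ of degree at most $R^5$ with
$$|p-\varphi|\le e^{-10R}\text{ on }[-R^3,R^3],\qquad|p(x)|\le R^4(1+|x|)^{R^5}\text{ on }\mathbb R .$$

Define
$$Q_1=p(F)-G,\qquad Q_2=(F/R^3)^R .$$
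Both have degree at most $\Delta:=R^{14}$. Where $Z\ne0$, we have $|F|\le2R^2$. Consequently
$$|Q_1Z|\le e^{-10R}+B|F-f|+|u-G|,\qquad|Q_2Z|\le(2/R)^R .$$
By (2), each $Q\in\{Q_1,Q_2\}$ satisfies
$$\|QZ\|_2\le e^{-4R}.\tag{5}$$

*Step 4: making the cutoff a polynomial.* Let $\tilde Z=\sum_{l\le N_1}Z_l$, where $N_1=R^{250}$. Fix $l>N_1$. Use (F1) and (4) with $j=16\Delta$, for which $C_1j^3\lambda=O(R^{60})$. This gives
$$\|Z_l\|_2\le\big(C_1j^3\lambda\sqrt{2/l}\big)^j\le l^{-j/4}=l^{-4\Delta}.$$

We have $\|F\|_2\le B$ and $\|G\|_2\le B^2$. By (F2),
$$\|Q\|_{2l+2}\le R^4\Big(1+B\big((2l+2)R^5\big)^{N/2}\Big)^{R^5}+B^2(2l+2)^{N/2}\le l^{\Delta}.$$
Again by (F2), $\|Z_l\|_{2+2/l}\le(1+2/l)^{l/2}\|Z_l\|_2\le e\|Z_l\|_2$. Hölder's inequality now yields $\|QZ_l\|_2\le e\,l^{-3\Delta}$.

Sum over $l>N_1$, using Fatou's lemma along an almost everywhere convergent subsequence of partial sums. We obtain $\|Q(Z-\tilde Z)\|_2\le e^{-4R}$. Also, $\tilde Z-1$ is an orthogonal projection of $Z-1$. With (3) and (5), this gives
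$$\mathbb E(Q\tilde Z)^2\le4e^{-8R},\qquad\mathbb E(\tilde Z-1)^2\le3e^{-10R}.\tag{6}$$

*Step 5: transfer to $\mu$.* The integrands in (6) are polynomials of degree at most $R^{251}$, so (6) also holds under $\mu$. By Markov's inequality, outside an event of $\mu$-probability at most $e^{-R}$, we have $\tilde Z\ge\frac12$ and $|Q_1\tilde Z|,|Q_2\tilde Z|\le e^{-R}/4$. There $|Q_2|\le1$, so $|F|\le R^3$. Hence
$$|\varphi(F)-G|\le e^{-10R}+|Q_1|\le e^{-R}.\qquad∎$$

**Lemma C.2.** *If $f$ is $B$-tame and $\mu$ matches $B^{753}$ moments, then $|\mathbb E_\mu e^{if}-\mathbb Ee^{if}|\le e^{-B}$.*

*Proof.* Apply Lemma C.1 to every gate and to the pair $(f,\cos)$. All conclusions hold outside an event $\mathcal E$ with $\mu(\mathcal E)\le(e^B+1)e^{-R}$.

The projection $\Pi$ is linear, and it fixes constants and inputs. If $c_{ij}$ are the coefficients of $h_i$, then
$$h_i-\Pi h_i=\sum_jc_{ij}\big(\varphi_j(h_j)-\Pi(\varphi_j\circ h_j)\big).$$
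Outside $\mathcal E$, each bracket is at most $B|h_j-\Pi h_j|+e^{-R}$ in absolute value. By induction, $|h_i-\Pi h_i|\le e^{3B\ell-R}$ in layer $\ell$. Thus $G=\Pi(\cos f)$ satisfies $|\cos f-G|\le e^{4B^2-R}$ outside $\mathcal E$.

Moment matching gives $\mathbb E_\mu G=\mathbb E\cos f$ and $\mathbb E_\mu G^2\le1$. By Cauchy–Schwarz on $\mathcal E$,
$$|\mathbb E_\mu\cos f-\mathbb E\cos f|\le e^{4B^2-R}+2\sqrt{\mu(\mathcal E)}\le e^{-B}/2 .$$
The same argument applies to $\sin f$. ∎

**Lemma C.3.** *Let $f_1,\dots,f_r$ be $B$-tame with $r\le B$. If $\mu$ matches $B^{4000}$ moments, then $|\mathbb E_\mu\prod_if_i-\mathbb E\prod_if_i|\le e^{-B}$.*

*Proof.* Induction over layers gives $|f_i(0)|\le e^{3B^2}$. Hence $|f_i(x)|\le\Theta(x):=e^{3B^2}+B\|x\|$. Since $\|x\|^{2B}$ is a polynomial, under both distributions
$$\mathbb E\,\Theta^{B+2}\le e^{4B^3}.\tag{7}$$

Let $\eta=e^{-3B^3}$, and replace each $f_i$ by $\sin(\eta f_i)/\eta$. This changes each expectation by at most $B\eta^2e^{4B^3}$.

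The new product is a linear combination of the functions $\exp(i\eta\sum_j\pm f_j)$. The absolute values of its coefficients sum to at most $\eta^{-r}\le e^{3B^4}$. Each function $\eta\sum_j\pm f_j$ is $B^5$-tame. Lemma C.2, applied with $B^5$ in place of $B$, finishes the proof. ∎

We prove Theorem 4.1 with an additional input layer, which is needed later. Let $\Phi$ be the standard normal distribution function, and let $\psi=\cos(2\pi\Phi)$. The function $\psi$ is entire and bounded on the strip $|\operatorname{Im}x|\le1$, so it is $O(1)$-analytic. Theorem 4.1 is the case $X(u)=u$ of the following lemma.

**Lemma C.4.** *Let $X(u)=b+Du+D'\psi(u)$, where $u$ has at most $e^L$ coordinates, $\|b\|\le e^L$, and $\|D\|,\|D'\|\le L$. Let $P$ be a local statistic of an $L$-bounded network $s$. If $\mu$ matches $L^C$ moments, then*
$$|\mathbb E_\mu P(X)-\mathbb EP(X)|\le e^{-L}.$$

*Proof.* We have $\mathcal M_X(L^{-10})\le L^{-8}$. By Lemmas B.1 and B.3, the coordinates of $X$ and of $s(X+b')$ are $L^{10}$-tame whenever $\|b'\|\le1$.

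In $P$, replace each derivative of positive order by an iterated difference quotient with step $\eta=e^{-L^{40}}$. The coordinates of $s$ are $L^8$-regular. Hence the derivative and the quotient are both bounded by $e^{L^2}$, and they differ by at most $\eta e^{L^2}$. By (7) with $B=L^{10}$, each expectation changes by at most
$$e^L\cdot L\eta e^{L^2}\cdot e^{4L^{30}}\le e^{-2L}.$$

The result is a linear combination of products of at most $L$ functions that are $L^{10}$-tame. The absolute values of its coefficients sum to at most $e^L(2/\eta)^{L^2}\le e^{2L^{42}}$. Apply Lemma C.3 with $B=L^{43}$. ∎

From now on, $c=1/(2C)$ and $L=d^c$. Lemma C.4 then requires only $\sqrt d$ moments.

## Appendix D. The data distribution and its decoy

### D.1. Expansion

For a set $I$ of rows of $A$, let $\Gamma(I)$ be the set of columns that contain a one in some row of $I$.

**Lemma D.1.** *There is $\beta=\beta(\varepsilon)>0$ with the following property. For large $d$, put $n=2\lfloor\varepsilon d/12\rfloor$, $m=d-n$ and $k=\lfloor\beta d\rfloor$. Then $k\le n/2$, and there is $A\in\{0,1\}^{m\times n}$ with at most $8$ ones per row and $O(1/\varepsilon)$ ones per column, such that $|\Gamma(I)|\ge6|I|$ whenever $|I|\le2k$.*

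*Proof.* Let each row pick $8$ independent uniform columns among the first $n_0=n/2$. If $j$ rows meet fewer than $6j$ columns, then at least $2j$ picks repeat an earlier pick. The probability that this happens for some set of $j$ rows is at most
$$(ed/j)^j\,2^{8j}(8j/n_0)^{2j}=(2^{14}e\,dj/n_0^2)^j .$$
For $j\le2k$ and small $\beta$, this is at most $4^{-j}$. These bounds sum to less than one.

Finally, split each column into columns with at most $\lceil8d/n_0\rceil$ ones. This uses at most $n_0$ further columns and does not decrease any $|\Gamma(I)|$. ∎

The row and column bounds imply $\|A\|^2=O(1/\varepsilon)$.

**Lemma D.2.** *For every set $S$ of at most $k$ columns, there is a set $I$ of rows with $|I|\le|S|$ and the following property. Put $\bar S=S\cup\Gamma(I)$. Fix $\omega_{\bar S}$, and let the other coordinates of $\omega$ be independent and uniform modulo $2\pi$. Then the entries $(A\omega)_j$ with $j\notin I$ are $k$-wise independent and uniform modulo $2\pi$.*

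*Proof.* Choose a largest $I$ with $|I|\le2k$ and $|\Gamma(I)\setminus S|\le5|I|$. Expansion gives $6|I|-|S|\le5|I|$, so $|I|\le|S|$.

Let $J$ be a nonempty set of at most $k$ rows outside $I$. By maximality, $|\Gamma(I\cup J)\setminus S|>5|I|+5|J|$. Hence $|\Gamma(J)\setminus\bar S|>5|J|$. The rows in $J$ contain at most $8|J|$ ones, so some column outside $\bar S$ meets exactly one of them.

Integrating over that coordinate shows that $\mathbb Ee^{il\cdot A\omega}=0$ for every integer vector $l$ with support $J$. The vanishing of these Fourier coefficients is the claim. ∎

### D.2. Hiding the phases

Let $Y_\tau=x_0+\mathsf W_\tau$, so that $\alpha_tY_{\tau(t)}\sim q_t$. Let $\omega=\gamma z\bmod2\pi$. For $\tau_0\in(0,1]$, write
$$Y_{\tau_0}=\big(y,\ K\cos(A\omega)+\zeta\big).\tag{8}$$
Here $y$ is the noised version of $z$, and $\zeta\sim\mathcal N(0,(1+\tau_0)I_m)$ is independent of $(y,\omega)$.

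**Lemma D.3.** *Suppose that $\delta:=4e^{-\gamma^2\tau_0/4}<1$. There is a random set $S\subset\{1,\dots,n\}$, determined by $(y,\omega)$ and independent coins, that contains each index independently with probability $\delta$. Given $(y,S,\omega_S)$, the remaining phases are independent and uniform.*

*Proof.* Given $y_i$, the variable $z_i$ is Gaussian with variance $\tau_0/(1+\tau_0)\ge\tau_0/2$. Let $f(\omega_i\mid y_i)$ be the conditional density of $\omega_i$ relative to the uniform law. Its Fourier series gives
$$f\ge1-2\sum_{l\ge1}e^{-l^2\gamma^2\tau_0/4}\ge1-\delta .$$
Independently for each $i$, leave $i$ out of $S$ with probability $(1-\delta)/f(\omega_i\mid y_i)$. Given $y_i$, this event has probability $1-\delta$, and conditionally on it $\omega_i$ is uniform. Different coordinates are independent. ∎

### D.3. Proof of Theorem 3.4

*Construction.* Take $\tau_0=1$, and choose $\gamma_0$ so that $\delta\le\beta/2$. If $|S|\le k$ and $\|y\|\le d$, take $I$ and $\bar S$ from Lemma D.2 by a fixed rule. Otherwise, let $I$ contain all rows and $\bar S$ all columns. The second case has probability $o(1)$, so $\mathbb E|I|\le k+o(d)\le n$.

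Define $Y'_1$ by (8), with $(A\omega)_j$ replaced by a fresh uniform phase for each $j\notin I$. Put $Y'_\tau=Y'_1+\mathsf W_\tau-\mathsf W_1$ for $\tau\ge1$, and let $q'_t$ be the law of $\alpha_tY'_{\tau(t)}$.

*Indistinguishability.* Condition on $\mathcal F=\sigma(y,S,\omega_{\bar S})$. In the second case above, $Y'_\tau=Y_\tau$. In the first case, $y$ and the phases $(A\omega)_j$ with $j\in I$ are fixed.

Write the other phases, taken in $[0,2\pi)$, as $2\pi\Phi(u_j)$. By Lemmas D.2 and D.3, the $u_j$ are $k$-wise independent standard Gaussians for $Y$. They are fully independent for $Y'$. Append to $u$ the independent standard Gaussians that generate $\zeta$ and $\mathsf W_\tau-\mathsf W_1$.

Then $\alpha_tY_\tau$ and $\alpha_tY'_\tau$ are given by the same map $X(u)$, which has the form required by Lemma C.4. Since $k\ge\sqrt d$, the conditional expectations of $P$ differ by at most $e^{-L}$. Averaging over $\mathcal F$ gives the claim.

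*Entropy of the decoy.* Given $\mathcal F$, the last $m$ coordinates of $Y'_1$ are independent. Each has positive entropy because of $\zeta$. Each coordinate outside $I$ has at least the entropy of the arcsine law on $[-K,K]$, which is $\log(\pi K/2)\ge\log K$. Also $H(y)>0$. By the chain rule, and since conditioning reduces entropy,
$$H(Y'_1)\ge(m-\mathbb E|I|)\log K\ge(d-2n)\log K .$$

*Entropy of the noised data.* Round each $\omega_i$ to the nearest multiple $\hat\omega_i$ of $2\pi/K$ on the circle. The vector $\hat\omega$ takes at most $K^n$ values. Each coordinate of $K\cos(A\omega)-K\cos(A\hat\omega)$ is at most $8\pi$ in absolute value. Hence each coordinate of $Y_1-(0,K\cos(A\hat\omega))$ has second moment at most $2+64\pi^2$. The Gaussian maximum entropy bound gives
$$H(Y_1)\le n\log K+H(Y_1\mid\hat\omega)\le n\log K+\tfrac d2\log\big(2\pi e(2+64\pi^2)\big)\le n\log K+5d .$$

Since $n\le\varepsilon d/6$ and $\log K\ge12/\varepsilon$,
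$$H(Y'_1)-H(Y_1)\ge(d-3n)\log K-5d\ge(1-\varepsilon)d\log K+d .\tag{9}$$
Scaling by $\alpha_{t_*}$ does not change this difference. ∎

**Corollary D.4.** *If $p$ is a Gaussian or a product distribution, then*
$$D_{\rm KL}\big(q_0*\mathcal N(0,I)\,\big\|\,p*\mathcal N(0,I)\big)\ge(1-\varepsilon)d\log K .$$

*Proof.* Let $\tilde p$ be the density of $p*\mathcal N(0,I)$. Then $\log\tilde p$ is a sum of functions of at most two coordinates, each with at most quadratic growth. Since $k\ge2$, the vectors $Y_1$ and $Y'_1$ have the same two-dimensional marginals. Therefore
$$-\mathbb E\log\tilde p(Y_1)=-\mathbb E\log\tilde p(Y'_1)\ge H(Y'_1).$$
Subtract $H(Y_1)$ and use (9). ∎

## Appendix E. Score matching loss and KL divergence of ScoreODEs

### E.1. Proof of Theorem 3.2

(i) Let $\rho_\tau$ and $\rho'_\tau$ be the densities of $Y_\tau$ and $Y'_\tau$. For $\tau=\tau(t)$, put $\tilde s_\tau(x)=\alpha_ts_\theta(\alpha_tx,t)$. Since $\mathrm d\tau=g^2\alpha_t^{-2}\,\mathrm dt$,
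$$\mathcal J_{\rm SM}=\frac12\int_0^{\tau(T)}\mathbb E_{\rho_\tau}\|\tilde s_\tau-\nabla\log\rho_\tau\|^2\,\mathrm d\tau .$$

The function $\alpha_t^2(\|s_\theta\|^2+2\nabla\!\cdot s_\theta)$ is a local statistic. For $1<\tau\le K^2$, Theorem 3.4 and (F5) therefore give
$$\ell(\tilde s_\tau;\rho_\tau)\ge\ell(\tilde s_\tau;\rho'_\tau)-e^{-L}\ge-\mathcal I(\rho'_\tau)-e^{-L}.$$
By (F5) again, the integrand above is at least $\mathcal I(\rho_\tau)-\mathcal I(\rho'_\tau)-e^{-L}$. De Bruijn's identity shows that the contribution of $\tau\in[1,K^2]$ to $\mathcal J_{\rm SM}$ is at least
$$\big[H(Y'_1)-H(Y_1)\big]-\big[H(Y'_{K^2})-H(Y_{K^2})\big]-o(1).$$

We have $H(Y_{K^2})\ge\frac d2\log(2\pi eK^2)$, and each coordinate of $Y'_{K^2}$ has second moment at most $3K^2$. The second bracket is thus at most $\frac d2\log3<0.55d$. By (9), the contribution is at least
$$(1-\varepsilon)d\log K+0.4d .\tag{10}$$

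(ii) The linear model is the exact score of the forward process started from $\pi=\mathcal N(0,(1+K^2)I)$. By (F5), $\mathcal J_{\rm SM}\le D_{\rm KL}(q_0\|\pi)$. Volume preservation gives $H(q_0)=\frac d2\log(2\pi e)$, and $\mathbb E\|x_0\|^2\le(1+K^2)d$. Hence $D_{\rm KL}(q_0\|\pi)\le\frac d2\log(1+K^2)$.

The ScoreODE is linear, so $p_0^{\rm ODE}$ is Gaussian. Corollary D.4 and the data processing inequality give the lower bound. ∎

### E.2. Proof of Corollary 3.3

Here $L=d^{c/4}$. Convolve each activation with a centered Gaussian of standard deviation $L^{-4}$. The result $\tilde\varphi$ satisfies
$$|\tilde\varphi-\varphi|\le L^{-4},\qquad\operatorname{Lip}\tilde\varphi\le\operatorname{Lip}\varphi,\qquad|\tilde\varphi^{(j)}|\le L^{4(j-1)}\sqrt{(j-1)!}.$$
The new network is therefore $d^c$-bounded.

Each layer introduces an error of norm at most $L\cdot\sqrt{Ld}\cdot L^{-4}$, which later layers amplify by at most $L$. Summing over at most $L$ layers, the outputs differ uniformly by at most $\sqrt{d/L}=o(\sqrt d)$. By the triangle inequality in $L^2$, the bound (10) holds for the original network up to $o(d)$. ∎

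### E.3. Proof of Theorem 3.5

In this proof, the constants in $O(\cdot)$ depend only on $\varepsilon$ and $K$. We have $\alpha_t=e^{-t}$ and $\tau(t)=e^{2t}-1$.

*Step 1: an exact model.* On four successive unit time intervals, take the velocity to be
$$\big((\log\gamma)x^{(1)},0\big),\qquad\big(0,-K\cos(Ax^{(1)})\big),\qquad\big(-(\log\gamma)x^{(1)},0\big),\qquad(\log\sigma_T)x,$$
and take it to be zero afterwards. This flow maps (1) to $\sigma_T(z,w)$. Its Lipschitz constants sum to at most $4\log\Lambda+K\|A\|+1\le\Lambda$, and its norm at the origin is at most $K\sqrt d$. So the model lies in $\mathcal C_\Lambda$ and has $p_0^{\rm ODE}=q_0$.

*Step 2: a product baseline.* Let $\bar q_0$ be the law of $(z,w+K\cos\vartheta)$, where $\vartheta$ has independent uniform phases. Let $\bar q_t$ be its forward marginals, and put $\bar s=\nabla\log\bar q_t$.

The velocity $\bar v=-x-\bar s$ vanishes in the first $n$ coordinates. In each other coordinate, it is the function
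$$x\mapsto-\frac{\mathbb E[\nu\,e^{\nu x-\nu^2/2}]}{\mathbb E[e^{\nu x-\nu^2/2}]},\qquad\nu=e^{-t}K\cos\vartheta_1 .$$
This function vanishes at $0$, and its derivative is at most $K^2e^{-2t}$ in absolute value. It is holomorphic and bounded by $2K$ for $|\operatorname{Im}x|\le1/(2K)$, because the argument of $e^{\nu x}$ then lies in $[-\frac12,\frac12]$. Thus $\bar s\in\mathcal C_\Lambda$.

Put $\tau_0=\Lambda^{-2}$, and define $t_1\le\Lambda^{-2}$ by $\tau(t_1)=2\tau_0$. Let $s=s_\theta$ be a near-minimizer. The model equal to $s$ before $t_1$ and to $\bar s$ afterwards also lies in $\mathcal C_\Lambda$. All these models have finite loss, since $q_0$ has finite Fisher information. Near-minimality and (F5) give
$$\int_{t_1}^T\big[\ell(s;q_t)-\ell(\bar s;q_t)\big]\,\mathrm dt\le e^{-3\Lambda}d .\tag{11}$$

*Step 3: near-minimizers are close to the baseline.* Apply Lemma D.3 at level $\tau_0$, where $\delta=4e^{-\Lambda^2/4}$. Obtain $\omega^\circ$ from $\omega$ by resampling the coordinates in $S$ uniformly. Then $\omega^\circ$ is uniform and independent of $y$.

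Define $Y^\circ_\tau$ for $\tau\ge\tau_0$ by using $\omega^\circ$ in (8), with the same later noise. Let $q^\circ_t$ be the law of $\alpha_tY^\circ_{\tau(t)}$. Then
$$\mathbb E\|Y_\tau-Y^\circ_\tau\|^2\le4\pi^2K^2\|A\|^2\delta n=O(\delta d).$$

For $t\ge t_1$, both $\alpha_tY_\tau$ and $\alpha_tY^\circ_\tau$ contain the same independent summand $b\xi$, where $\xi\sim\mathcal N(0,I)$ and $b^2=(\tau-\tau_0)/(1+\tau)\ge\tau_0/3$. Under either law, $\mathbb E[\nabla\!\cdot s]=b^{-1}\mathbb E[\xi\cdot s]$. Moreover, $s$ is $(\Lambda+1)$-Lipschitz and has root mean square norm $O(\Lambda\sqrt d)$. Cauchy–Schwarz gives
$$|\ell(s;q_t)-\ell(s;q_t^\circ)|=O(\Lambda^2\sqrt\delta\,d).$$

By Lemma D.2 with $S=\emptyset$, the phases $A\omega^\circ$ are $k$-wise independent. As in Appendix D.3, Lemma C.4 gives $|\ell(s;q^\circ_t)-\ell(s;\bar q_t)|\le e^{-d^c}$. For large $\Lambda$ and $d$, we conclude that
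$$|\ell(s;q_t)-\ell(s;\bar q_t)|\le e^{-4\Lambda}d .$$
The same bound holds for $\bar s$. Since $\ell(s;\bar q_t)-\ell(\bar s;\bar q_t)=\mathbb E_{\bar q_t}\|s-\bar s\|^2$, inequality (11) yields
$$\int_{t_1}^T\mathbb E_{\bar q_t}\|s-\bar s\|^2\,\mathrm dt\le2e^{-3\Lambda}d .\tag{12}$$

*Step 4: comparing the flows.* The ODE with velocity $\bar v$, started from $\bar q_T$, has marginals $\bar q_t$. Run it and the ScoreODE backward from optimally coupled terminal values. Here $\mathcal W_2(\bar q_T,p_T)=O(e^{-2\Lambda}\sqrt d)$. Grönwall's and Minkowski's inequalities give
$$\mathcal W_2(p_0^{\rm ODE},\bar q_0)\le e^\Lambda\,\mathcal W_2(\bar q_T,p_T)+\int_0^Te^{\Lambda\min\{t,1\}}\big(\mathbb E_{\bar q_t}\|s-\bar s\|^2\big)^{1/2}\mathrm dt .$$

The integral over $[0,t_1]$ is $O(t_1\Lambda\sqrt d)=O(\sqrt d/\Lambda)$. By (12) and Cauchy–Schwarz, the remaining integral is at most $2\sqrt\Lambda\,e^{-\Lambda/2}\sqrt d$. Hence $\mathcal W_2(p_0^{\rm ODE},\bar q_0)\le\sqrt d$ for large $\Lambda$.

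*Step 5: conclusion.* Apply joint convexity of the KL divergence to an optimal coupling of $q_0$ and $\bar q_0$. Together with Corollary D.4, this gives
$$\tfrac12\mathcal W_2^2(q_0,\bar q_0)\ge D_{\rm KL}\big(q_0*\mathcal N(0,I)\,\big\|\,\bar q_0*\mathcal N(0,I)\big)\ge(1-\varepsilon)d\log K\ge12d .$$
Thus $\mathcal W_2(q_0,p_0^{\rm ODE})\ge(\sqrt{24}-1)\sqrt d\ge3\sqrt d$.

Finally, $p_0^{\rm ODE}$ is the image of $\mathcal N(0,I)$ under an $e^\Lambda$-Lipschitz bijection. By (F6), $D_{\rm KL}(q_0\|p_0^{\rm ODE})\ge e^{-2\Lambda}d$. ∎
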